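# A short proof of the convergence gap theorem for Dantzig–Wolfe decomposition of variational inequality problems with approximate master problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dantzig–Wolfe decomposition; Variational inequalities; Approximate master problem; Convergence gap

## Abstract

This paper gives a short proof of the main convergence theorem of Çelebi and Fuller for Dantzig–Wolfe (DW) decomposition of finite-dimensional variational inequality (VI) problems with an approximate master problem. Suppose that the VI mapping is continuous, the complicating constraints are continuously differentiable, the primal and dual iterates are bounded, and the approximation error at the master solutions tends to zero. Then the convergence gap either becomes nonnegative at some iteration or tends to zero. The proof compares each new proposal with the nearest earlier one, and consists of one estimate and the pigeonhole principle. It does not need the approximate mappings to be continuous. When the error decreases geometrically, the same estimate bounds the number of iterations.

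## 1. Introduction

Large equilibrium models are often assembled from parts that would be easy to handle if a few linking constraints were absent. DW decomposition, first developed for linear programs [6], exploits this structure. A subproblem ignores the linking constraints and generates proposals. A master problem combines the proposals and puts prices on those constraints. Progress is measured by a scalar called the convergence gap.

Fuller and Chung [7] extended the method to VI problems. Chung and Fuller [5] and Luna et al. [11] allowed approximations in the subproblem, and Jardim et al. [9] treated quasi-variational inequalities. In these works the master problem is exact. Çelebi and Fuller [3] allowed the mapping of the master problem to be approximated. Their main result, New Theorem 8, says that a gap which stays negative must tend to zero, provided that the iterates are bounded and the approximation error vanishes.

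This paper presents a direct proof of that theorem, with no added hypothesis. The master problem has already priced every old proposal. A new proposal can therefore have a substantially negative gap only if it is far from all the old ones, or if the approximation error is large. In a bounded set, the first possibility occurs only finitely often.

Section 2 reviews the problem and the earlier arguments. Section 3 contains the algorithm, the proof and an iteration bound. Appendix A passes from the gap to solutions of the VI under the monotonicity assumption of [3], so that no result of [3] or [7] is needed anywhere in the paper.

## 2. Background

Let $G:\mathbb R^n\to\mathbb R^n$, and let $g$ and $h$ be vector functions on $\mathbb R^n$ with concave, continuously differentiable components. Put

$$\overline K=\{x: g(x)\ge0\},\qquad K=\{x\in\overline K: h(x)\ge0\}.$$

The constraints $h(x)\ge0$ are the complicating ones. We write $\nabla h$ for the Jacobian of $h$ and $|\cdot|$ for the Euclidean norm. The problem to be solved is

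$$VI(G,K):\quad\text{find }x^*\in K\text{ such that }G(x^*)^T(x-x^*)\ge0\quad\forall x\in K. \tag{1}$$

The proof in [3] adapts that of [7] and proceeds by contradiction. It selects infinitely many iterations with gap below $-\varepsilon$ and subtracts inequalities belonging to two iterations $j>k$. It then extracts a subsequence along which master solutions, dual vectors and proposals all converge, and takes limits first in $j$ and then in $k$. Adam et al. [1] also use convergent subsequences for the related double oracle algorithm. To my recollection the same is true of [11], although I have not checked the proofs in [9,11] against the one given here.

Both ingredients of the present proof have precedents. Inequality (8) below, which says that old proposals have nonnegative reduced cost, is standard and is used in [3,7]. The observation that unsuccessful iterates stay apart, and so are finite in number, is classical for cutting-plane methods; see Kelley [10] and the related method of Cheney and Goldstein [4]. Bienstock and Sisson [2] give a recent pigeonhole argument of this type. The contribution here is estimate (9), which lets this observation be applied to the proposals alone, although the mapping need not be a gradient and changes at every iteration.

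## 3. Decomposition algorithm with an approximate master problem and its convergence

We first specify the iterates, keeping the notation of [3] where possible. We then prove the theorem and treat two variants of the master problem.

### 3.1. The master problem and the subproblem

At iteration $k$, proposals $x_S^1,\dots,x_S^k\in\overline K$ are available. The master problem is the VI with an approximate mapping $\tilde G^k$, posed over the convex combinations of these proposals that satisfy $h(x)\ge0$. It returns weights $\lambda^k$, a point $x_M^k$, a dual vector $\omega^k$ for the complicating constraints, and a dual variable $\psi^k$ for the constraint that the weights sum to one.

Write

$$u^k=G(x_M^k)-\nabla h(x_M^k)^T\omega^k,\qquad \eta^k=\tilde G^k(x_M^k)-G(x_M^k).$$

Thus $u^k$ is the price-adjusted mapping and $\eta^k$ is the approximation error. By the definition of dual variables, the output satisfies

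$$\lambda^k\ge0,\qquad \sum_{i=1}^k\lambda_i^k=1,\qquad x_M^k=\sum_{i=1}^k\lambda_i^kx_S^i, \tag{2}$$

$$(u^k+\eta^k)^Tx_S^i+\psi^k\ge0\quad(i=1,\dots,k),\quad\text{with equality if }\lambda_i^k>0, \tag{3}$$

$$\omega^k\ge0,\qquad h(x_M^k)\ge0,\qquad (\omega^k)^Th(x_M^k)=0. \tag{4}$$

These are the Karush–Kuhn–Tucker conditions (9)–(13) of [3]. We invoke no existence theorem for them. The theorem to be proved already presupposes the dual vectors, which occur both in its hypotheses and in the definition of the gap.

The subproblem then finds $x_S^{k+1}\in\overline K$ such that

$$\big(G(x_S^{k+1})-\nabla h(x_M^k)^T\omega^k\big)^T(x-x_S^{k+1})\ge0\quad\forall x\in\overline K, \tag{5}$$

and the convergence gap is

$$CG^k=(u^k)^T(x_S^{k+1}-x_M^k). \tag{6}$$

#### 3.1.1. Approximate DW algorithm

*Step 0.* Fix $\varepsilon>0$ and $\alpha\in(0,1)$. Obtain $x_S^1$ from (5), with any initial guess in place of $\nabla h(x_M^0)^T\omega^0$. Set $k=1$.

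*Step 1.* Choose $\tilde G^k$ and solve the master problem, in such a way that $|\eta^k|\le\alpha|\eta^{k-1}|$ if $k>1$.

*Step 2.* Solve (5). Stop if

$$CG^k\ge-\varepsilon\quad\text{and}\quad(\eta^k)^T(x_S^{k+1}-x_M^k)<\varepsilon. \tag{7}$$

Otherwise increase $k$ by one and return to Step 1.

#### 3.1.2. Assumptions

The theorem concerns the infinite sequence generated without the stopping test. The rule in Step 1 may be replaced by any rule that ensures Assumption 3.

1. $G$ and $\nabla h$ are continuous.
2. Every infinite subsequence of $\{(x_M^k,\omega^k,x_S^{k+1})\}$ has a limit point.
3. $\eta^k\to0$.

Assumption 1 is among the standing assumptions of [3]. Assumptions 2 and 3 are hypotheses (b) and (c) of New Theorem 8 there. Its hypothesis (a), continuity of $\tilde G^k$, will not be needed.

Assumption 2 says exactly that the sequence is bounded, since an unbounded sequence has a subsequence whose norms tend to infinity.

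### 3.2. Convergence of the gap

**Theorem 1.** *Under Assumptions 1–3, $\liminf_{k\to\infty}CG^k\ge0$. In particular, either $CG^k\ge0$ for some $k$, or $CG^k<0$ for all $k$ and $\lim_{k\to\infty}CG^k=0$.*

**Proof.** By Assumptions 1 and 2, there are constants $L,D>0$ such that $|u^k|\le L$ for all $k$ and any two proposals are within distance $D$. By (2), also $|x_S^i-x_M^k|\le D$.

Averaging (3) with the weights $\lambda_i^k$ gives $\psi^k=-(u^k+\eta^k)^Tx_M^k$, so (3) reads

$$(u^k+\eta^k)^T(x_S^i-x_M^k)\ge0\qquad(i\le k). \tag{8}$$

Choose $i\le k$ so that $x_S^i$ is nearest to $x_S^{k+1}$, and call this distance $\delta_k$. By (8) and the Cauchy–Schwarz inequality,

$$CG^k=(u^k)^T(x_S^{k+1}-x_S^i)+(u^k)^T(x_S^i-x_M^k)\ \ge\ -L\delta_k-D|\eta^k|. \tag{9}$$

For any $\delta>0$, cover the bounded set of proposals by finitely many cells of diameter less than $\delta$. Then $\delta_k<\delta$ unless $x_S^{k+1}$ is the first proposal in its cell, which happens only finitely often. Hence $\delta_k\to0$. Since also $\eta^k\to0$, the right side of (9) tends to zero. □

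**Remark 1.** In (9), the master solution, the dual vector and the error all belong to the same iteration, and only a proposal is taken from the past. This is why no convergent subsequence, iterated limit or contradiction is required. Continuity of $G$ and $\nabla h$ serves only to bound $u^k$.

**Remark 2.** The proof does not use (4), (5), concavity or monotonicity. Theorem 1 therefore holds for any bounded sequence of proposals, however it is generated, as long as the other assumptions hold. This includes approximating both the master problem and the subproblem, as in Case C of [3, Section 4.2].

Estimate (9) holds at each iteration, so it also gives a count.

**Corollary 1.** *Suppose that, throughout a run of the algorithm of Section 3.1.1, $|u^k|\le L$ and any two proposals are within distance $D$, where $L,D>0$. Let $k_0\ge1$ be an integer with $D\alpha^{k_0-1}|\eta^1|\le\varepsilon/2$. Then the algorithm stops after at most*

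$$k_0+\left(1+4LD/\varepsilon\right)^n$$

*master problems.*

**Proof.** For $k\ge k_0$ we have $D|\eta^k|\le\varepsilon/2$, so the second condition in (7) holds. If the first fails, then (9) gives $\delta_k>\delta:=\varepsilon/(2L)$. The balls of radius $\delta/2$ centered at the corresponding proposals $x_S^{k+1}$ are disjoint, and they lie in the ball of radius $D+\delta/2$ centered at $x_S^1$. Comparing volumes, there are at most $(1+2D/\delta)^n$ such indices $k$. □

### 3.3. Other forms of the master problem

Two variants appear in [3, Section 3.3], and the same proof covers both under Assumptions 1–3.

In the first, proposals and the gap involve only a subvector $x_2$, and the other variables stay in the master problem. Conditions (2), (3) and definition (6) then hold for the $x_2$ components. These are all that the proof uses.

In the second, the proposals split into two blocks $A$ and $B$, each with its own weights and its own variable $\psi$. Inequality (8) then holds in each block. Choosing the nearest earlier proposal in each block and adding the two estimates gives

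$$CG^k\ge-L(\delta_{A,k}+\delta_{B,k})-2D|\eta^k|.$$

Both distances tend to zero by the same covering argument.

## 4. Conclusions and future research

For a continuous mapping, continuously differentiable constraints, bounded iterates and vanishing master errors, the convergence gap theorem of [3] follows from estimate (9) and the pigeonhole principle. The estimate separates the two processes at work in the algorithm: $\delta_k$ measures how new the latest proposal is, and $|\eta^k|$ measures how inexact the master problem is.

The bound in Corollary 1 is exponential in the dimension and makes no use of how the proposals are chosen. It would be useful to know how far it can be improved for strongly monotone mappings. Column dropping is another topic for study, since the proof relies on earlier proposals remaining in the master problem.

## Appendix A

This appendix derives the consequences of Theorem 1 for problem (1). Here the subproblem (5) is solved exactly, and we add the monotonicity assumption of [3].

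4. Either $G$ is strictly monotone, or $x=(d,z)$ and $G(x)=(-p(d),\nabla c(z))$, where $-p$ is strictly monotone and $c$ is convex and differentiable.

We regard the first case as the second with $z$ absent and $d=x$. The next theorem contains the counterparts, for the approximate algorithm, of Theorems 6 and 10 of [7].

**Theorem A.1.** *Let the iterates satisfy (2)–(5), and let Assumption 4 hold.*

*(i) If $CG^k\ge0$, then $x_M^k$ solves $VI(G,K)$.*

*(ii) If Assumptions 1–3 also hold, then $CG^k\to0$, every limit point of $\{x_M^k\}$ solves $VI(G,K)$, and $|d_S^{k+1}-d_M^k|\to0$.*

**Proof.** Let $m(x,x')=(G(x')-G(x))^T(x'-x)$. Its $d$ and $z$ contributions are both nonnegative. We first check the standard property (paramonotonicity; see [8])

$$m(x,x')=0\ \Longrightarrow\ d=d'\ \text{ and }\ G(x)=G(x'). \tag{A.1}$$

If $m(x,x')=0$, both contributions vanish, and strict monotonicity gives $d=d'$. The convex function $f(w)=c(w)-\nabla c(z)^Tw$ is minimized at $z$, and

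$$f(z)\ge f(z')+\nabla f(z')^T(z-z')=f(z').$$

So $z'$ is also a minimizer, which gives $\nabla c(z')=\nabla c(z)$ and proves (A.1).

Now let $x\in K$ and put $a=\nabla h(x_M^k)^T\omega^k$. Concavity of $h$ and (4) give

$$a^T(x-x_M^k)\ge(\omega^k)^T\big(h(x)-h(x_M^k)\big)\ge0.$$

Adding this to (5) and rearranging, we obtain

$$G(x_S^{k+1})^T(x-x_M^k)\ \ge\ \big(G(x_S^{k+1})-a\big)^T(x_S^{k+1}-x_M^k)=CG^k+m(x_M^k,x_S^{k+1}). \tag{A.2}$$

By (2), (4) and convexity of $\overline K$, we have $x_M^k\in K$. Taking $x=x_M^k$ in (A.2) yields

$$0\le m(x_M^k,x_S^{k+1})\le-CG^k. \tag{A.3}$$

(i) If $CG^k\ge0$, all terms in (A.3) vanish. Then $G(x_S^{k+1})=G(x_M^k)$ by (A.1), and (A.2) says that $x_M^k$ solves (1).

(ii) Theorem 1 and (A.3) give $CG^k\to0$ and $m(x_M^k,x_S^{k+1})\to0$. Let $(\hat x_M,\hat x_S)$ be any limit point of the bounded sequence $\{(x_M^k,x_S^{k+1})\}$. Then $\hat x_M\in K$ and $m(\hat x_M,\hat x_S)=0$, so (A.1) gives $\hat d_M=\hat d_S$ and $G(\hat x_M)=G(\hat x_S)$. Passing to the limit in (A.2) shows that $\hat x_M$ solves (1).

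By boundedness, every limit point of $\{x_M^k\}$ arises from such a pair. The bounded sequence $\{d_S^{k+1}-d_M^k\}$ has zero as its only limit point, so it tends to zero. □
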